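\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\recal}{\mathrm{recal}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\cpgen}{\texttt{CP-Gen}}
\newcommand{\cpgenrecal}{\texttt{CP-Gen-Recal}}

\title{Coverage and Efficiency of Conformal Prediction with \\ General Function Classes: A Proof without Chaining}
\author{Claude}
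\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction set can be learned by minimizing its empirical size over a function class, under a constraint on its empirical coverage. Bai, Mei, Wang, Zhou and Xiong (2022) proved that the result is approximately valid and nearly optimal, with errors of order $\sqrt{\text{capacity}/n}$. Their proof draws these rates from the Dvoretzky--Kiefer--Wolfowitz inequality, the contraction principle, and the sharp VC inequality, which in turn rests on packing bounds and chaining.

We give a self-contained proof of the same guarantee that uses none of these tools. All of them are replaced by one moment bound, which follows from two short inequalities for Gaussian multilinear forms. One is Jensen's inequality, and the other comes from expanding a product. The bound treats finite classes and VC classes together, loses no logarithmic factor, and gives the dependence on the confidence level directly. We also correct the efficiency guarantee for the recalibrated version of the algorithm.
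\end{abstract}

\section{Introduction}

A prediction set is useful when it is likely to contain the true label (\emph{coverage}) and is also small (\emph{efficiency}). Split conformal prediction~\citep{vovk2005} secures coverage by tuning one threshold. The \cpgen{} algorithm of \citet{bai2022} tunes many parameters at once: among the sets in a given class that have enough empirical coverage, it returns the empirically smallest. Their main theoretical result is that both properties carry over to the population when the class has low capacity.

That result has two halves. The deterministic half bounds the errors of \cpgen{} by two uniform deviations. Its proof takes two lines, and we do not claim to shorten it. The probabilistic half shows that the deviations are small, and this is where the work lies. \citet{bai2022} obtain it by quoting several theorems on empirical processes. The heaviest is the bound $O(\sqrt{d/n})$ for classes of VC dimension $d$. Its usual proof bounds the packing numbers of the class, builds a net at every scale, decomposes each function along the nets, and sums a maximal inequality over the scales.

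This paper simplifies the probabilistic half, and proves the whole result without quoting any such theorem. We make three contributions.
\begin{itemize}[leftmargin=1.2em]
\item We give a one-page proof of a moment bound for any binary class with few sign patterns (Section~\ref{sec:moment}). It uses no metric on the class, no net, and no union bound over functions.
\item We deduce the guarantee for \cpgen{} at full strength (Section~\ref{sec:theory}). Three estimates that had three different proofs become applications of this one bound (Table~\ref{tab:compare}). The Lipschitz and bounded-threshold assumptions for finite classes are no longer needed.
\item We give a short analysis of the recalibrated algorithm \cpgenrecal{} (Section~\ref{sec:recal}). Its published efficiency bound omits a term, and we show by an example that the bound fails without it.
\end{itemize}

\begin{table}[ht]
\centering\small
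\caption{Ingredients of a complete proof of Theorem~\ref{thm:main}. The middle column includes the standard proof of the VC inequality quoted by \citet{bai2022}. Proposition~\ref{prop:moment} needs only symmetrization and Lemmas~\ref{lem:power} and~\ref{lem:reduce}.}
\label{tab:compare}
\begin{tabular}{lp{6.8cm}p{4.6cm}}
\toprule
Part & Earlier proof & This paper \\
\midrule
(a), (b) & direct comparison & unchanged \\
(c), coverage & DKW inequality, union bound & Proposition~\ref{prop:moment} \\
(c), efficiency & symmetrization, contraction, bounded differences, union bound & Proposition~\ref{prop:moment} on level sets \\
(d) & symmetrization, Sauer--Shelah, packing bound, maximal inequality, chaining, bounded differences & Proposition~\ref{prop:moment}, Sauer--Shelah \\
(e) & symmetrization, bounded differences & unchanged \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

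\paragraph{Efficiency of conformal prediction}
\citet{yang2021} select the narrowest of finitely many conformal sets, with or without recalibration, and prove coverage using the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\citep{massart1990}. \citet{bai2022} extend this to general classes and losses. Later analyses of set size include \citet{lebars2025} and \citet{wu2026}. The deterministic half is the usual argument for constrained risk minimization, as in Neyman--Pearson classification~\citep{scott2005}.

\paragraph{The sharp VC inequality}
The bound of \citet{vc1971} has an extra logarithmic factor. This was removed by chaining and entropy estimates~\citep{dudley1978,talagrand1994,haussler1995}, and \citet{bai2022} quote the version in \citet[Theorem 8.3.23]{vershynin2018}. The most elementary earlier proof that we know is by \citet{csikos2022}, who obtain a stronger, relative bound for finite set systems. They first prove the bound with the logarithm, then derive a packing estimate from it, and then chain. Recent work gives a new proof of the packing step~\citep{hanneke2026} and refines covering and chaining for real-valued classes~\citep{alon2026}. Every earlier proof of the sharp bound known to us approximates the class at a sequence of scales. The moment bound below is a known consequence of this theory, up to its constant. What we believe to be new is its proof.

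\paragraph{Sources of our techniques}
Rewriting a monomial on a VC class through monomials of lower degree is the idea of the algebraic proofs of the Sauer--Shelah lemma~\citep{frankl1983,smolensky1997}. Taking tensor powers is a standard device, and conditioning Gaussian copies on their average is familiar from decoupling~\citep{delapena1999}. Turning a gain at one sample size into a bound at all sizes is in the spirit of \citet{pisier1973}. Passing to level sets comes from the theory of VC-major classes~\citep{dudley1987}. That monotone losses concentrate uniformly without a Lipschitz assumption is known from \citet{nguyen2024}.

\section{Preliminaries}

\paragraph{Prediction sets and losses}
Let $Z_1,\dots,Z_n$ be i.i.d.\ copies of $Z=(X,Y)\in\mathcal{X}\times\mathcal{Y}$. A prediction set $C$ maps each input $x$ to a subset $C(x)\subseteq\mathcal{Y}$. At $z=(x,y)$ it incurs the coverage loss $\ell_\cov(C;z)=\mathbf{1}\{y\notin C(x)\}$ and an efficiency loss $\ell_\eff(C;z)$, such as length or cardinality. For $\star\in\{\cov,\eff\}$, put
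\[
L_\star(C)=\E\,\ell_\star(C;Z),\qquad \wh L_\star(C)=\frac1n\sum_{i=1}^n\ell_\star(C;Z_i).
\]

\paragraph{Nested classes}
We work in the setting of \citet{bai2022}, which builds on \citet{gupta2019}. The class is $\cC=\{C_{\theta,t}:\theta\in\Theta,\ t\in\cT\}$ with $\cT\subseteq\mathbb{R}$. Both the set $C_{\theta,t}(x)$ and the loss $\ell_\eff(C_{\theta,t};z)$ are non-decreasing in $t$. Define
\[
\eps_\star=\sup_{C\in\cC}\big|\wh L_\star(C)-L_\star(C)\big|,\qquad
R_n=\E\sup_{C\in\cC}\Big|\frac1n\sum_{i=1}^n\sigma_i\,\ell_\eff(C;Z_i)\Big|,
\]
where the $\sigma_i$ are independent uniform signs. We write $\mathrm{VC}(\cC)$ for the VC dimension of $\{\ell_\cov(C;\cdot):C\in\cC\}$, that is, the largest number of points on which these functions realize all binary patterns.

\paragraph{Conventions}
We write $[k]=\{1,\dots,k\}$ and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. Logarithms are natural. As usual, the suprema below are assumed measurable.

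\section{Guarantees for general function classes}

\subsection{Algorithm}

Given a level $\alpha\in(0,1)$ and a slack $\eps_0\ge0$, \cpgen{} returns a minimizer, assumed to exist,
\[
\wh C=C_{\wh\theta,\wh t}\in\operatorname*{arg\,min}\big\{\wh L_\eff(C):C\in\cC,\ \wh L_\cov(C)\le\alpha+\eps_0\big\}.
\]
Its benchmark is $\OPT=\inf\{L_\eff(C):C\in\cC,\ L_\cov(C)\le\alpha\}$.

\subsection{Theory}
\label{sec:theory}

Parts (a) and (b) below are Proposition 2 of \citet{bai2022}. Parts (c)--(e) are the capacity bounds that complete it, from their Appendices C.1 and C.2. The proof is in Appendix~\ref{app:main}.

\begin{theorem}[Coverage and efficiency of \cpgen]
\label{thm:main}
Let $\delta\in(0,1)$. In parts (c) and (e), assume $|\ell_\eff|\le M$.
\begin{enumerate}[wide,label=(\alph*)]
\item (Coverage) $L_\cov(\wh C)\le\alpha+\eps_0+\eps_\cov$.
\item (Efficiency) If $\eps_0\ge\eps_\cov$, then $L_\eff(\wh C)\le\OPT+2\eps_\eff$.
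\item (Finite class) If $|\Theta|=N<\infty$, then with probability at least $1-\delta$,
\[
\eps_\cov\le 90\sqrt{\frac{\log(4N/\delta)}{n}}\qquad\text{and}\qquad
\eps_\eff\le 180\,M\sqrt{\frac{\log(4N/\delta)}{n}}.
\]
\item (VC class) If $\mathrm{VC}(\cC)\le d$ for an integer $d\ge1$, then with probability at least $1-\delta/2$,
\[
\eps_\cov\le108\sqrt{\frac{d+\log(1/\delta)}{n}}.
\]
\item (Rademacher class) With probability at least $1-\delta/2$,
\[
\eps_\eff\le 8R_n+4M\sqrt{\frac{\log(1/\delta)}{n}}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Comparison with the original statement}
\citet{bai2022} leave the absolute constants unspecified. We have not optimized ours, and DKW gives a much better one for $\eps_\cov$ in (c). Their version of (c) also assumes that $\ell_\eff$ is $L$-Lipschitz in $t$ and that $\cT\subseteq[-B,B]$, and its bound on $\eps_\eff$ has an extra term of order $LB/\sqrt n$.

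They write $\log(N/\delta)$ where we write $\log(4N/\delta)$. The two are within a factor of three unless $N=1$ and $\delta>1/2$. In that corner the constant inside the logarithm is necessary: if $n=1$ and some set has coverage $1/2$, then $\eps_\cov\ge1/2$ surely, whereas $\log(1/\delta)\to0$ as $\delta\to1$.

\subsection{Exact coverage via recalibration}
\label{sec:recal}

This subsection is a supplement and is not used for Theorem~\ref{thm:main}. Following \citet{bai2022}, describe the sets by scores, so that $y\in C_{\theta,t}(x)$ exactly when $t_\theta(x,y)\le t$. The algorithm \cpgenrecal{} keeps $\wh\theta$ and draws $m$ fresh examples. It replaces $\wh t$ by the $\lceil(1-\alpha)(m+1)\rceil$-th smallest of their scores, denoted $\wh t_\recal$. If that rank exceeds $m$, it outputs $\mathcal{Y}$. We use their regularity conditions.

\begin{assumption}[Regularity in the threshold]
\label{ass:reg}
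The loss $\ell_\eff(C_{\theta,t};z)$ is $L$-Lipschitz in $t$. For every $\theta$, the distribution function $F_\theta$ of $t_\theta(Z)$ has a positive derivative on $\cT$. This derivative is at least $c_0>0$ on $[q_\theta-\delta_0,q_\theta+\delta_0]\subseteq\cT$, where $F_\theta(q_\theta)=1-\alpha$.
\end{assumption}

\begin{proposition}[Coverage and efficiency of \cpgenrecal]
\label{prop:recal}
Condition on $Z_1,\dots,Z_n$.
\begin{enumerate}[wide,label=(\alph*)]
\item The output covers a test example with probability at least $1-\alpha$, over that example and the $m$ fresh ones.
\item Let $\delta\le1/2$ and $\eta=2\sqrt{\log(1/\delta)/m}$. Suppose that Assumption~\ref{ass:reg} holds, $\eps_\cov\le\eps_0$, and $\max\{\eps_\cov+\eps_0,\eta\}\le c_0\delta_0$. Then with probability at least $1-\delta$,
\[
L_\eff(C_{\wh\theta,\wh t_\recal})\le\OPT+2\eps_\eff+\frac{L}{c_0}\,(\eps_\cov+\eps_0+\eta).
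\]
\end{enumerate}
\end{proposition}

The statement in \citet[Appendix D]{bai2022} has $\eps_\cov+1/n$ in both places where we have $\eps_\cov+\eps_0$. Its proof treats $\wh t$ as an empirical $(1-\alpha)$-quantile, although the constraint only requires empirical coverage $1-\alpha-\eps_0$. Appendix~\ref{app:recal} proves Proposition~\ref{prop:recal} and gives a counterexample to the published form.

\section{Uniform convergence via multilinear forms}
\label{sec:moment}

For a class $\cH$ of bounded functions, let
\[
\Dev(\cH)=\sup_{h\in\cH}\Big|\frac1n\sum_{i=1}^n h(Z_i)-\E h(Z)\Big|.
\]
If the functions take values in $\{\pm1\}$, let $\Pi(k)$ be the largest number of patterns $(h(z_1),\dots,h(z_k))$ that $\cH$ realizes on $k$ points, repetitions allowed. The following bound drives parts (c) and (d) of Theorem~\ref{thm:main}.

\begin{proposition}[Moment bound from few patterns]
\label{prop:moment}
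Let $\cH$ be a nonempty class of $\{\pm1\}$-valued functions and let $p\ge1$ be an integer. If $\Pi(k)\le(3/2)^k$ for $p<k\le2p$, then for every $n$,
\[
\|\Dev(\cH)\|_p\le25\sqrt{p/n}.
\]
\end{proposition}

Symmetrization reduces this to bounding the maximum of a random linear form over the set $A\subseteq\{\pm1\}^n$ of patterns of $\cH$ on a fixed sample. The idea is to study forms of higher degree along with the linear one.

\paragraph{Setup}
Let $g^1,g^2,\dots$ be independent standard complex Gaussian vectors in $\mathbb{C}^n$. Thus the real and imaginary parts of all coordinates are independent $N(0,1/2)$ variables. A $k$-linear form and its norm are written
\[
Q(u^1,\dots,u^k)=\sum_{i\in[n]^k}c_i\,u^1_{i_1}\cdots u^k_{i_k},\qquad\|Q\|^2=\sum_{i\in[n]^k}|c_i|^2,\qquad c_i\in\mathbb{C}.
\]
For $G=(g^1,\dots,g^k)$ and $a\in A$, put $aG=(ag^1,\dots,ag^k)$, with coordinatewise products. Define
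\[
W_k=\sup_{\|Q\|\le1}\ \E\max_{a\in A}|Q(aG)|,\qquad W_0=1,
\]
where the supremum is over $k$-linear forms. It is finite by Cauchy--Schwarz.

\begin{lemma}[Raising the degree]
\label{lem:power}
If $Q$ is $k$-linear with $\|Q\|\le1$ and $m\ge1$ is an integer, then
\[
\E\max_{a\in A}|Q(aG)|^m\le m^{mk/2}\,W_{mk}.
\]
\end{lemma}

\begin{lemma}[Lowering the degree]
\label{lem:reduce}
For every $k\ge1$,
\[
W_k\le\frac{\Pi(k)}{2^k}\sum_{j=0}^k\binom kj W_j.
\]
\end{lemma}

Neither inequality involves $n$. To see how they combine, imagine that $W_j=y^j$ for all $j\le k$. Lemma~\ref{lem:reduce} and $\Pi(k)\le(3/2)^k$ would give $y\le\frac34(y+1)$, so $y\le3$. Lemma~\ref{lem:power} supplies a degree $k\in(p,2p]$ at which this computation is valid with $y+\sqrt e$ in place of $y+1$. Appendix~\ref{app:moment} contains the full proofs.

\section{Conclusion}

The guarantees for \cpgen{} over finite and VC classes follow from one moment bound, and that bound has a short proof without chaining. Chaining remains the more flexible tool, since it also gives variance-sensitive bounds, which we have not recovered. Such bounds matter when $\alpha$ is small, and it would be useful to obtain them from a weighted form of Lemma~\ref{lem:reduce}.

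\appendix

\section{Proof of Proposition~\ref{prop:moment}}
\label{app:moment}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Let $G_1,\dots,G_m$ be independent copies of $G$, with average $\bar G$. The Gaussian array $V=(G_r-\bar G)_{r\le m}$ is independent of $\bar G$. Its law is unchanged on multiplication by any complex number of modulus one, so every nonconstant monomial in its entries has mean zero. Substituting $G_r=\bar G+V_r$ and expanding therefore gives
\[
\E\big[Q(aG_1)\cdots Q(aG_m)\,\big|\,\bar G\big]=Q(a\bar G)^m.
\]
The product on the left is an $mk$-linear form of norm $\|Q\|^m\le1$, evaluated at $(aG_1,\dots,aG_m)$. By Jensen's inequality, $\E\max_a|Q(a\bar G)|^m\le W_{mk}$. The claim follows because $\bar G$ has the law of $G/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For $i\in[n]^k$, let $B_i=\{(a_{i_1},\dots,a_{i_k}):a\in A\}$. The average of two signs is their common value if they agree, and zero otherwise. Hence, for every $a\in A$,
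\[
\prod_{r=1}^k a_{i_r}=\sum_{b\in B_i}\prod_{r=1}^k\frac{a_{i_r}+b_r}{2}
=2^{-k}\sum_{S\subseteq[k]}w_{i,S}\prod_{r\in S}a_{i_r},
\qquad w_{i,S}=\sum_{b\in B_i}\prod_{r\notin S}b_r.
\]
The weights do not depend on $a$, and $|w_{i,S}|\le\Pi(k)$. For a form $Q$ with coefficients $c_i$ and $\|Q\|\le1$, this gives
\[
Q(aG)=2^{-k}\sum_{S\subseteq[k]}\ \sum_{i\in[n]^k}\Big(c_i\,w_{i,S}\prod_{r\notin S}g^r_{i_r}\Big)\prod_{r\in S}a_{i_r}g^r_{i_r}.
\]
Fix $S$ and condition on $(g^r)_{r\notin S}$. The inner sum is then a fixed $|S|$-linear form $Q_S$ evaluated at $(ag^r)_{r\in S}$. Its maximum modulus over $a$ thus has conditional mean at most $W_{|S|}\|Q_S\|$. The products $\prod_{r\notin S}g^r_{i_r}$, indexed by $(i_r)_{r\notin S}$, are orthonormal, so
\[
\E\|Q_S\|^2=\sum_{i\in[n]^k}|c_i\,w_{i,S}|^2\le\Pi(k)^2.
\]
Therefore $\E\max_a|Q(aG)|\le2^{-k}\,\Pi(k)\sum_S W_{|S|}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
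Fix the sample, let $A=\{(h(Z_1),\dots,h(Z_n)):h\in\cH\}$, and put $x_j=\sqrt j\,W_j^{1/j}$. Lemma~\ref{lem:power} with $m=2$ gives $W_j^2\le2^jW_{2j}$, that is, $x_j\le x_{2j}$. So the maximum of $x_1,\dots,x_{2p}$ is attained at some $k\in(p,2p]$. Let $y=W_k^{1/k}$. For $1\le j\le k$, the inequalities $x_j\le x_k$ and $k/j\le e^{k/j-1}$ give
\[
W_j\le y^j(k/j)^{j/2}\le y^j(\sqrt e)^{k-j}.
\]
The last bound also holds for $W_0=1$. By Lemma~\ref{lem:reduce} and the binomial theorem,
\[
y^k\le(3/4)^k(y+\sqrt e)^k,\qquad\text{so}\qquad y\le3\sqrt e.
\]
Now apply Lemma~\ref{lem:power} to the linear form $n^{-1/2}\sum_i u_i$, with $m=p$. Writing $g=g^1$, we get
\begin{equation}
\label{eq:gauss}
\Big\|\max_{a\in A}\Big|\frac1{\sqrt n}\sum_{i=1}^n a_ig_i\Big|\Big\|_p\le x_p\le x_k=y\sqrt k\le3\sqrt{2ep}\le7\sqrt p.
\end{equation}

It remains to symmetrize. By Jensen's inequality, replacing $\E h(Z)$ by its average over an independent sample $Z'_1,\dots,Z'_n$ cannot decrease $\|\Dev(\cH)\|_p$. Swapping $Z_i$ and $Z_i'$ at random multiplies $h(Z_i)-h(Z_i')$ by a uniform sign $\sigma_i$ and preserves the joint law. The triangle inequality then gives, for any bounded class,
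\begin{equation}
\label{eq:sym}
\|\Dev(\cH)\|_p\le2\,\Big\|\sup_{h\in\cH}\Big|\frac1n\sum_{i=1}^n\sigma_ih(Z_i)\Big|\Big\|_p.
\end{equation}
Take $\sigma_i=\operatorname{sign}(\operatorname{Re}g_i)$, so that $\sigma_i=\sqrt\pi\,\E[g_i\mid\sigma]$. By Jensen's inequality, \eqref{eq:sym} remains true with $\sqrt\pi\,g_i$ in place of $\sigma_i$. Applying \eqref{eq:gauss} conditionally on the sample gives $\|\Dev(\cH)\|_p\le14\sqrt{\pi p/n}\le25\sqrt{p/n}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $\cH_\cov=\{2\ell_\cov(C;\cdot)-1:C\in\cC\}$, so that $\eps_\cov=\frac12\Dev(\cH_\cov)$. We use Markov's inequality in the form $\P(|\xi|>e\|\xi\|_p)\le e^{-p}$.

\begin{enumerate}[wide,label=(\alph*)]
\item We have $L_\cov(\wh C)\le\wh L_\cov(\wh C)+\eps_\cov\le\alpha+\eps_0+\eps_\cov$.

\item Any $C\in\cC$ with $L_\cov(C)\le\alpha$ has $\wh L_\cov(C)\le\alpha+\eps_\cov\le\alpha+\eps_0$, so it is feasible. Hence
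\[
L_\eff(\wh C)\le\wh L_\eff(\wh C)+\eps_\eff\le\wh L_\eff(C)+\eps_\eff\le L_\eff(C)+2\eps_\eff.
\]
Take the infimum over such $C$.

\item Let $h_{C,s}(z)$ equal $1$ if $\ell_\eff(C;z)>s$ and $-1$ otherwise, and let $\cH_s=\{h_{C,s}:C\in\cC\}$. Then
\[
\ell_\eff(C;z)=\frac12\int_{-M}^Mh_{C,s}(z)\,ds,\qquad\text{so}\qquad\eps_\eff\le\frac12\int_{-M}^M\Dev(\cH_s)\,ds.
\]
In $\cH_\cov$ and in each $\cH_s$, for fixed $\theta$, the sign at any point changes at most once as $t$ increases. So each of these classes has
\[
\Pi(k)\le N(k+1)\le4N(5/4)^k.
\]
Since $\log(6/5)>1/6$, this is at most $(3/2)^k$ for $k\ge p:=\lceil6\log(4N/\delta)\rceil$. Proposition~\ref{prop:moment} and the triangle inequality for $\|\cdot\|_p$ give
\[
\|\eps_\cov\|_p\le12.5\sqrt{p/n},\qquad\|\eps_\eff\|_p\le25M\sqrt{p/n}.
\]
Apply Markov's inequality to each, using $e^{-p}\le\delta/2$, $p\le7\log(4N/\delta)$ and $12.5\,e\sqrt7<90$.

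\item We need the following form of the Sauer--Shelah lemma~\citep{sauer1972}: a set $B\subseteq\{\pm1\}^k$ of VC dimension at most $d$ has $|B|\le4^d(5/4)^k$. If $k=0$ or $d=0$, then $|B|\le1$. Otherwise let $B'$ be the projection of $B$ to the first $k-1$ coordinates, and let $B''\subseteq B'$ consist of the patterns with both extensions in $B$. Their VC dimensions are at most $d$ and $d-1$. By induction,
\[
|B|=|B'|+|B''|\le(4^d+4^{d-1})(5/4)^{k-1}=4^d(5/4)^k.
\]
Since $(6/5)^8>4$, the class $\cH_\cov$ has $\Pi(k)\le(3/2)^k$ for $k\ge8d$. Proposition~\ref{prop:moment} with $p=8d+\lceil\log(2/\delta)\rceil$ gives $\|\eps_\cov\|_p\le12.5\sqrt{p/n}$. Apply Markov's inequality, using $e^{-p}\le\delta/2$, $p\le10(d+\log(1/\delta))$ and $12.5\,e\sqrt{10}<108$.

\item By \eqref{eq:sym} with $p=1$, we have $\E\eps_\eff\le2R_n$. If $\delta>1/2$, then $\P(\eps_\eff>8R_n)\le1/4\le\delta/2$, and we are done. For $\delta\le1/2$ we use the bounded-differences argument~\citep{mcdiarmid1989}. Changing one example moves $\eps_\eff$ by at most $b=2M/n$. So the increments $\xi_i$ of the martingale $\E[\eps_\eff\mid Z_1,\dots,Z_i]$ satisfy $|\xi_i|\le b$, and by convexity
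\[
\E[e^{\lambda\xi_i}\mid Z_1,\dots,Z_{i-1}]\le\cosh(\lambda b)\le e^{\lambda^2b^2/2}.
\]
Multiplying these bounds and applying Markov's inequality with $\lambda=r/(nb^2)$ gives
\[
\P(\eps_\eff>2R_n+r)\le e^{-nr^2/(8M^2)}.
\]
For $r=4M\sqrt{\log(1/\delta)/n}$, the right side is $\delta^2\le\delta/2$. \qed
\end{enumerate}

\section{Proof of Proposition~\ref{prop:recal}}
\label{app:recal}

\begin{enumerate}[wide,label=(\alph*)]
\item This is the usual rank argument. Put $r=\lceil(1-\alpha)(m+1)\rceil$. The test example is missed only if at least $r$ of the other $m$ scores are strictly smaller than its own. At most $m+1-r\le\alpha(m+1)$ of the $m+1$ scores have this property, and the scores are exchangeable.

\item Write $q=q_{\wh\theta}$ and $F=F_{\wh\theta}$, and set $t_-=q-(\eps_\cov+\eps_0)/c_0$ and $t_+=q+\eta/c_0$. Both points lie within $\delta_0$ of $q$. By Assumption~\ref{ass:reg} and Theorem~\ref{thm:main}(a),
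\[
F(t_-)\le1-\alpha-\eps_\cov-\eps_0\le F(\wh t),\qquad F(t_+)\ge1-\alpha+\eta.
\]
As $F$ is strictly increasing on $\cT$, we have $\wh t\ge t_-$.

For $\wh t_\recal$, one binomial tail suffices, as in \citet{vovk2012}. Let $J$ count the fresh scores that are at most $t_+$. Then $\wh t_\recal\le t_+$ unless $J<(1-\alpha)(m+1)$, and that event implies $J<\E J-(m\eta-1)$. A binomial variable with $m$ trials satisfies $\P(J\le\E J-u)\le e^{-2u^2/m}$ for $u\ge0$~\citep{hoeffding1963}. Since $\delta\le1/2$, we have $m\eta-1\ge\sqrt{m\log(1/\delta)/2}$. Thus $\wh t_\recal\le t_+$ with probability at least $1-\delta$. On this event, monotonicity and the Lipschitz condition give
\[
L_\eff(C_{\wh\theta,\wh t_\recal})\le L_\eff(C_{\wh\theta,t_+})\le L_\eff(C_{\wh\theta,t_-})+L(t_+-t_-)\le L_\eff(\wh C)+L(t_+-t_-).
\]
Theorem~\ref{thm:main}(b) completes the proof. \qed
\end{enumerate}

\paragraph{The bound must depend on the slack}
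Let $Y$ be uniform on $[0,1]$ and ignore $X$. Take $\Theta=\{1,2\}$, $\cT=[0,1]$, $C_{1,t}=[0,t]$ and $C_{2,t}=[1-t,1]$. Let $\ell_\eff(C;z)=\mu(C)$, where $\mu$ spreads masses $1,4,2,2$ uniformly over the four consecutive quarters of $[0,1]$. Set $\alpha=1/2$ and $\eps_0=1/4$. Assumption~\ref{ass:reg} holds with $L=16$, $c_0=1$ and $\delta_0=1/4$. Also $\eps_\eff=0$ and $\OPT=\min\{5,4\}=4$.

Fix $\delta\le1/2$ and let $n,m\to\infty$, with all limits in probability. Then $\eps_\cov\to0$, so the hypotheses of the published statement hold with probability tending to one, and its upper bound tends to $4$. In both families the smallest feasible threshold tends to $1/4$, where the losses are $1$ and $2$. Hence $\wh\theta=1$ with probability tending to one. Since $\wh t_\recal\to1/2$, the loss of the output tends to $5$, which violates that bound.

\end{document}
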